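# When One Operator Makes Averaging Unnecessary in Generalized Forward-Backward Penalty Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized forward-backward penalty method of Nimana and Petrot converges in general only in the ergodic sense, but its iterates converge as soon as one summand is strongly monotone. We ask which operators force the iterates to converge, whatever the other summands are. Three points of the graph of a monotone operator form a *flat triangle* if their base points are not collinear and each pair gives equality in the monotonicity inequality. In finite dimension, and for subdifferentials and bounded linear operators in any Hilbert space, an operator forces weak convergence if and only if it has no flat triangle. The same criterion is exact for general maximally monotone operators in Hilbert space when the Fitzpatrick condition on the penalty holds uniformly on bounded sets. Uniformity cannot be omitted: we construct a strictly monotone operator and a smooth convex penalty satisfying all the usual hypotheses for which the iterates do not converge weakly.

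**Keywords:** Monotone inclusion · penalty method · forward-backward splitting · nonergodic convergence

**Mathematics Subject Classification:** 47H05 · 47H20 · 65K05 · 90C25

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We consider the following problem.

**Problem 1.1.** Let $A_1,\dots,A_m:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, let $B,C:\mathcal H\to\mathcal H$ be cocoercive, and put $X:=\operatorname{zer}C$. Find a zero of
$$M:=\sum_{i=1}^mA_i+B+N_X .$$

We always assume that a zero exists. Nimana and Petrot [11] treat this problem by a forward step on $B+\beta_kC$, with $\beta_k\to\infty$, followed by the resolvents of the $A_i$ in turn. Their method, GFBP, combines Passty's product of resolvents [13] with the penalty schemes of Attouch, Czarnecki and Peypouquet [2] and of Boţ and Csetnek [5]. They prove that weighted averages of the iterates converge weakly, and that the iterates converge strongly if one $A_i$ is strongly monotone.

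Later work keeps this division. The results of Attouch, Cabot and Czarnecki [1] for general monotone penalty dynamics are ergodic. Qu, Staudigl and Peypouquet [15] prove ergodic convergence of an inertial scheme, and obtain strong convergence through a Tikhonov term.

For autonomous flows more is known. Bruck [7] proved weak convergence for demipositive operators, and in [8] gave conditions for the invariance of weak limit sets. Dafermos and Slemrod [9] showed that a contraction semigroup acts isometrically on strong limit sets, and Foguel [10] described weak limits for linear contractions.

The strong convergence theorem of [11] restricts one summand and leaves the others arbitrary. This suggests a question.

> Which operators $A$ force the iterates of GFBP to converge weakly whenever $A$ is one of the summands?

We show that the obstruction is a *flat triangle*: three pairs $(a_j,v_j)\in\operatorname{Gr}A$, $j=0,1,2$, such that
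$$a_0,a_1,a_2\ \text{ are not collinear},\qquad \langle a_j-a_l,v_j-v_l\rangle=0\quad\text{for all }j,l. \tag{1}$$
Strictly monotone operators have none. Neither does the subdifferential of the distance to a point, although it is not strictly monotone.

Under the hypotheses of [11], the absence of flat triangles is necessary and sufficient in finite dimension, and for subdifferentials and bounded linear operators in any dimension. For general operators in infinite dimension the answer depends on the penalty. The criterion is exact under a uniform form of the Fitzpatrick condition, with no compactness, weak continuity or demipositivity. Under the usual pointwise form, even strict monotonicity is insufficient.

Section 2 collects the tools. Section 3 proves the characterization, and Section 4 applies it to convex functions. Section 5 contains the counterexample.

## 2 Preliminaries

We write $J_A=(I+A)^{-1}$, denote the support function of $X$ by $\sigma_X$, and use the Fitzpatrick function
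$$\varphi_C(u,p)=\sup_{x\in\mathcal H}\{\langle u,Cx\rangle+\langle x,p\rangle-\langle x,Cx\rangle\}.$$
The following facts about a maximally monotone operator $A$ are standard [4, 6].

* The set $\overline{\operatorname{dom}A}$ is convex and has the same interior as $\operatorname{dom}A$. On this interior $A$ is locally bounded.
* If $A'$ is maximally monotone and $\operatorname{dom}A'\cap\operatorname{int}\operatorname{dom}A\ne\emptyset$, then $A+A'$ is maximally monotone.
* For $(a,w)\in\operatorname{Gr}A$, the inclusion $-\dot\gamma\in A\gamma$ a.e. has a unique Lipschitz solution starting at $a$, called an *orbit*, and $\|\dot\gamma\|\le\|w\|$. The distance between two orbits is nonincreasing.

We also use Opial's lemma: a curve converges weakly if its distance to each point of a nonempty set converges and all its weak sequential cluster points belong to that set.

In this section $M$ is any maximally monotone operator with a zero. A bounded Lipschitz curve $y:\mathbb R\to\mathcal H$ is a *relaxed orbit* if
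$$\langle y(t)-y(s),z-u\rangle\le\int_s^t\langle w,u-y(r)\rangle\,dr \tag{2}$$
for all $s\le t$, $z\in\operatorname{zer}M$ and $(u,w)\in\operatorname{Gr}M$. Shifts and convex combinations preserve (2). By a diagonal argument, a uniformly bounded, equi-Lipschitz sequence of curves has a pointwise weakly convergent subsequence, and (2) passes to such limits.

**Lemma 2.1.** *Let $y$ be a relaxed orbit and $z\in\operatorname{zer}M$.*

*(i) The function $\|y(\cdot)-z\|$ is nondecreasing. If $y$ is constant, its value is a zero of $M$.*

*(ii) If $M$ has no flat triangle and $\langle y(s+h)-z,y(t+h)-z\rangle$ is independent of $h$ for all $s,t$, then $y$ is constant.*

*(iii) If $M$ has no flat triangle and $y$ lies in a finite-dimensional affine subspace, then $y$ is constant.*

*Proof.* (i) At a point of differentiability, (2) gives $\langle w+\dot y,u-y\rangle\ge\langle\dot y,z-y\rangle$ for every $(u,w)\in\operatorname{Gr}M$. Choosing $u=J_M(y-\dot y)$ and $w=y-\dot y-u$, we obtain
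$$\|y-J_M(y-\dot y)\|^2\le\langle\dot y,y-z\rangle. \tag{3}$$
Both assertions follow.

(ii) The distance $\|y-z\|$ is constant, so (3) gives $-\dot y\in My$ at every point of differentiability. For two such points $s,t$, differentiating the constant function $h\mapsto\|y(t+h)-y(s+h)\|^2$ gives
$$\langle y(t)-y(s),\dot y(t)-\dot y(s)\rangle=0 .$$
A nonconstant $y$ takes at least three distinct values at points of differentiability. These values lie on a sphere, so they are not collinear, and we get a flat triangle.

(iii) Choose $s_n\to\infty$ such that $y(s_n+\cdot)$ converges pointwise in norm to a relaxed orbit $y^+$. By (i), for each $d$ the distances from $z$ to $y(t)$ and to $\frac12(y(t)+y(t+d))$ converge as $t\to\infty$. The corresponding distances for $y^+$ are therefore independent of $t$. By polarization, $y^+$ satisfies the hypothesis of (ii), so $y^+\equiv z'\in\operatorname{zer}M$. Now $\|y(\cdot)-z'\|$ is nondecreasing and tends to $0$ along $s_n$. Hence $y\equiv z'$. ∎

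The next lemma is an invariance argument in the spirit of [8, 9, 10]. It uses Dini's theorem in place of compactness of the orbit.

**Lemma 2.2.** *If $M$ has no flat triangle, every orbit $\gamma$ of $M$ converges weakly to a zero of $M$.*

*Proof.* We may assume $0\in\operatorname{zer}M$. Let $s_n\to\infty$, and pass to a subsequence such that $\gamma(s_n+t)\rightharpoonup y(t)$ for all $t\in\mathbb R$. For $(u,w)\in\operatorname{Gr}M$ and $s\le t$,
$$\|\gamma(t)-u\|^2-\|\gamma(s)-u\|^2\le2\int_s^t\langle w,u-\gamma(r)\rangle\,dr .$$
Expand the squares around a zero $z$. Since $\|\gamma(t)-z\|$ converges, it follows that $y$ is a relaxed orbit. By Lemma 2.1(i) and Opial's lemma, it suffices to show that $y$ is constant.

Both $\|\gamma(t)\|$ and $\|\gamma(t+d)-\gamma(t)\|$ are nonincreasing in $t$, so $c(d):=\lim_t\langle\gamma(t),\gamma(t+d)\rangle$ exists. The function $c$ is positive definite. Hence there is a Hilbert space $\mathcal K$, the closed span of vectors $\zeta_d$ ($d\in\mathbb R$), with $\langle\zeta_d,\zeta_{d'}\rangle=c(d-d')$. Weak lower semicontinuity gives, for all finite sums and all $t$,
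$$\Big\|\sum_l r_l\,y(t+d_l)\Big\|\le\Big\|\sum_l r_l\,\zeta_{d_l}\Big\|.$$
Thus there is $\ell_t\in\mathcal K$ with $\|\ell_t\|\le\|\gamma(t)\|$ and $\langle\ell_t,\zeta_d\rangle=\langle\gamma(t),y(t+d)\rangle$ for all $d$.

Put $F_t(\zeta)=\|\gamma(t)\|^2-2\langle\ell_t,\zeta\rangle$. Then
$$F_t(\zeta_d)+c(0)=\lim_n\|\gamma(t)-\gamma(s_n+t+d)\|^2$$
is nonincreasing in $t$. In particular $\langle\ell_t,\zeta_d\rangle$ converges for each $d$, so $\ell_t$ has a weak limit $\ell$. On the weak closure of $\{\zeta_d\}$, which is weakly compact, the weakly continuous functions $F_t$ decrease to the weakly continuous function $c(0)-2\langle\ell,\cdot\rangle$. Dini's theorem yields
$$\lim_{t\to\infty}\ \sup_{d\in\mathbb R}\,\big|\langle\gamma(t),y(t+d)\rangle-\langle\ell,\zeta_d\rangle\big|=0 .$$
Apply this at $t=s_n+s$ and at $t=s_n+s+h$, both times with $d=s'-s-s_n$. Letting $n\to\infty$ gives $\langle y(s),y(s')\rangle=\langle y(s+h),y(s'+h)\rangle$. By Lemma 2.1(ii), $y$ is constant. ∎

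## 3 Convergence Results

We return to Problem 1.1 and recall the method of [11].

**Algorithm 3.1 (GFBP).** Given $x_1\in\mathcal H$ and positive sequences $\{\alpha_k\}$ and $\{\beta_k\}$, set
$$\psi_{0,k}=x_k-\alpha_kBx_k-\alpha_k\beta_kCx_k,\qquad \psi_{i,k}=J_{\alpha_kA_i}\psi_{i-1,k}\quad(1\le i\le m),\qquad x_{k+1}=\psi_{m,k}.$$

Let $B$ be $\eta$-cocoercive and $C$ be $\mu$-cocoercive. (This is the convention of the proofs in [11]; the statement of the assumptions there interchanges the two constants.) For $p\in\operatorname{ran}N_X$ and $r>0$ put
$$e_k(p)=\alpha_k\beta_k\Big[\sup_{u\in X}\varphi_C\Big(u,\frac p{\beta_k}\Big)-\sigma_X\Big(\frac p{\beta_k}\Big)\Big]\ge0,\qquad \bar e_k(r)=\sup_{p\in\operatorname{ran}N_X,\ \|p\|\le r}e_k(p).$$

**Assumption 3.1.** The hypotheses of [11] hold:

* (H1) $X\cap\bigcap_i\operatorname{int}\operatorname{dom}A_i\neq\emptyset$.
* (H2) $\sum_ke_k(p)<\infty$ for every $p\in\operatorname{ran}N_X$.
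* (H3) $0<\liminf_k\alpha_k\beta_k\le\limsup_k\alpha_k\beta_k<\mu$.
* (H4) $\{\alpha_k\}\in\ell^2\setminus\ell^1$.

A *run* is a sequence generated by GFBP for a solvable instance of Problem 1.1 under Assumption 3.1. It is *uniform* if moreover

* (U) $\sum_k\bar e_k(r)<\infty$ for every $r>0$.

**Remark 3.1.** (i) By (H1), $M$ is maximally monotone.

(ii) Suppose that $C=\nabla g$ with $g$ convex, $\min g=0$ and $g\ge\kappa\operatorname{dist}^2(\cdot,X)$ for some $\kappa>0$. Then $\bar e_k(r)\le r^2\alpha_k/(4\kappa\beta_k)=O(\alpha_k^2)$, so every run is uniform. This covers $C=0$ and both penalty functions in the experiments of [11].

We use the notation
$$t_k=\sum_{j<k}\alpha_j,\qquad v_{i,k}=\frac{\psi_{i-1,k}-\psi_{i,k}}{\alpha_k}\in A_i\psi_{i,k},\qquad q_k=\|\psi_{0,k}-x_k\|^2+\sum_{i=1}^m\|\psi_{i,k}-\psi_{i-1,k}\|^2 .$$
Note that $\|\psi_{i,k}-x_k\|^2\le(m+1)q_k$. For $u\in X$ let $c_k(u)=\alpha_k\beta_k\langle Cx_k,x_k-u\rangle\ge0$. The definition of $\varphi_C$ gives
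$$\alpha_k\langle p,x_k-u\rangle\le c_k(u')+e_k(p)\qquad(u,u'\in X,\ p\in N_X(u)). \tag{4}$$
Fix $k_0$ such that $15\alpha_k\le\eta$ and $\alpha_k\beta_k\le\mu$ for $k\ge k_0$. We need a version of the basic estimate of [11] that retains the monotonicity gaps.

**Lemma 3.1.** *Let $w=\sum_iv_i+Bu+p$ with $v_i\in A_iu$ and $p\in N_X(u)$. Put $V=\|Bu\|+\sum_i\|v_i\|$ and*
$$d_{0,k}=\langle Bx_k-Bu,x_k-u\rangle,\qquad d_{i,k}=\langle v_{i,k}-v_i,\psi_{i,k}-u\rangle\quad(1\le i\le m).$$
*Then, for $k\ge k_0$,*
$$\begin{aligned}\|x_{k+1}-u\|^2-\|x_k-u\|^2&+\tfrac18q_k+\tfrac14c_k(u)+\alpha_k\sum_{i=0}^md_{i,k}+\alpha_k|\langle p,x_k-u\rangle|\\&\le2\alpha_k\langle w,u-x_k\rangle+(8m+23)V^2\alpha_k^2+e_k(12p).\end{aligned} \tag{5}$$

*Proof.* Expanding the squares along one sweep gives
$$\begin{aligned}\|x_{k+1}-u\|^2-\|x_k-u\|^2={}&2\|\psi_{0,k}-x_k\|^2-q_k-2c_k(u)-2\alpha_k\sum_{i=0}^md_{i,k}\\&-2\alpha_k\langle w-p,x_k-u\rangle-2\alpha_k\sum_{i=1}^m\langle v_i,\psi_{i,k}-x_k\rangle .\end{aligned}$$
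The last term is at most $\frac18q_k+8(m+1)V^2\alpha_k^2$. By cocoercivity and the choice of $k_0$,
$$\begin{aligned}2\|\psi_{0,k}-x_k\|^2-\tfrac34q_k\le\tfrac54\|\psi_{0,k}-x_k\|^2&\le\tfrac32\alpha_k^2\beta_k^2\|Cx_k\|^2+\tfrac{15}2\alpha_k^2\|Bx_k\|^2\\&\le\tfrac32c_k(u)+\alpha_kd_{0,k}+15V^2\alpha_k^2 .\end{aligned}$$
Finally, for $s=\alpha_k\langle p,x_k-u\rangle$, inequality (4) applied to $12p$ gives $2s+|s|\le3s_+\le\frac14(c_k(u)+e_k(12p))$. Adding these estimates proves (5). ∎

Take $u=z\in\operatorname{zer}M$ and $w=0$. We find that $\|x_k-z\|$ converges and that
$$\sum_k\Big(q_k+c_k(z)+\alpha_k\sum_{i=0}^md_{i,k}+\alpha_k|\langle p,x_k-z\rangle|\Big)<\infty. \tag{6}$$
In particular $\{x_k\}$ is bounded, $\psi_{i,k}-x_k\to0$, and, by (H3), $Cx_k\to0$.

It is classical that proximal steps of square summable length follow the flow; see [14, Section 8]. The next lemma shows that splitting and a uniform penalty preserve this, even if the $A_i$ are unbounded on bounded sets.

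**Lemma 3.2.** *Consider a uniform run.*

*(i) For each $L>0$ there is $K$, depending only on $L$ and the operators, with the following property. If $n\ge k_0$ and $\gamma$ is an orbit of $M$ on $[t_n,\infty)$ with $\|\gamma\|,\|\dot\gamma\|\le L$, then*
$$\|x_k-\gamma(t_k)\|^2\le\|x_n-\gamma(t_n)\|^2+\sum_{j\ge n}\big(K\alpha_j^2+\bar e_j(K)\big)\qquad(k\ge n).$$

*(ii) For every $\varepsilon>0$ there are $n$ and an orbit $\gamma$ of $M$ with $\|x_k-\gamma(t_k)\|\le\varepsilon$ for all $k\ge n$.*

*Proof.* Let $u_0$ be a point of the set in (H1). Choose $\rho,R>0$ such that every $A_i$ has nonempty values of norm at most $R$ on the closed ball of radius $\rho$ about $u_0$. Monotonicity against the points of this ball gives
$$\rho\|v\|\le\langle v,u-u_0\rangle+R(\|u-u_0\|+\rho)\qquad((u,v)\in\operatorname{Gr}A_i). \tag{7}$$
Let $w=\sum_iv_i+Bu+p$ as in Lemma 3.1. Summing (7) over $i$ and using $\langle p,u-u_0\rangle\ge0$, we see that
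$$\text{bounds on }\|u\|\text{ and }\|w\|\text{ imply bounds on all }\|v_i\|\text{ and on }\|p\|. \tag{8}$$

(i) For a.e. $t\in[t_k,t_{k+1}]$ apply (5) with $u=\gamma(t)$ and $w=-\dot\gamma(t)$. By (8),
$$\|x_{k+1}-\gamma(t)\|^2-\|x_k-\gamma(t)\|^2+\tfrac18q_k\le-\alpha_k\frac d{dt}\|x_k-\gamma(t)\|^2+K\alpha_k^2+\bar e_k(K).$$
Replacing $\gamma(t)$ by $\gamma(t_{k+1})$ on the left changes that side by at most
$$2L\alpha_k\|x_{k+1}-x_k\|\le\tfrac18q_k+8(m+1)L^2\alpha_k^2 .$$
Average over $t$ and enlarge $K$. This gives
$$\|x_{k+1}-\gamma(t_{k+1})\|^2\le\|x_k-\gamma(t_k)\|^2+K\alpha_k^2+\bar e_k(K),$$
and (i) follows by summation.

(ii) Put $W_k=\sum_i\|v_{i,k}\|$. Apply (5) with $u=u_0$ and $p=0$. For this choice, (7) gives $\rho\|v_{i,k}\|\le d_{i,k}+O(1)$. Summing (5), we get a constant $K_1$ with
$$\sum_{k<N}\alpha_kW_k\le K_1t_N\qquad\text{for all large }N. \tag{9}$$

Fix $\kappa>0$ and let $a_k=J_{\kappa M}x_k$. For $z\in\operatorname{zer}M$ we have $\|a_k-z\|\le\|x_k-z\|$, so $\{a_k\}$ is bounded independently of $\kappa$. Write
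$$\kappa^{-1}(x_k-a_k)=\sum_iv'_{i,k}+Ba_k+p_k,\qquad v'_{i,k}\in A_ia_k,\quad p_k\in N_X(a_k).$$
By (8), all $v'_{i,k}$ and $p_k$ have norm at most some $L_\kappa$. Take the inner product with $x_k-a_k$. Use (4) and the inequality $\langle v'_{i,k},\psi_{i,k}-a_k\rangle\le\langle v_{i,k},\psi_{i,k}-a_k\rangle$. We obtain
$$\frac{\|x_k-a_k\|^2}{\kappa}\le K_2(1+W_k)+mL_\kappa\sqrt{(m+1)q_k}+\frac{c_k(z)+\bar e_k(L_\kappa)}{\alpha_k},$$
where $K_2$ does not depend on $\kappa$. Average with the weights $\alpha_k$. By (6), (9) and (U),
$$\liminf_k\|x_k-a_k\|^2\le\kappa K_2(1+K_1).$$
Choose $\kappa$ so that the right side is less than $\varepsilon^2/2$. The orbits starting at the points $a_n$ obey a common bound $L$ on position and speed. Now apply (i) with $\gamma(t_n)=a_n$, for a sufficiently large $n$ with $\|x_n-a_n\|^2\le\varepsilon^2/2$. ∎

Without (U) we use a weaker description. Let $x(t)=x_k$ on $[t_k,t_{k+1})$, and let $x^h(t)=h^{-1}\int_t^{t+h}x(r)\,dr$ for $h>0$. Each $x^h$ is bounded and Lipschitz. A *limit curve* of the run is a pointwise weak limit of $x^h(s_n+\cdot)$ for some $h>0$ and some $s_n\to\infty$.

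**Lemma 3.3.** *Consider any run.*

*(i) Every limit curve is a relaxed orbit of $M$ with values in $X$.*

*(ii) Let $D:\mathcal H\to[0,+\infty]$ be convex and lower semicontinuous. If $\tilde x_k-x_k\to0$ and $\sum_k\alpha_kD(\tilde x_k)<\infty$, then $D$ vanishes on every limit curve.*

*(iii) If all limit curves are constant, then $\{x_k\}$ converges weakly to a zero of $M$.*

*Proof.* (i) Fix $z\in\operatorname{zer}M$ and $(u,w)\in\operatorname{Gr}M$. Sum (5) and expand the squares around $z$. Since $\|x_k-z\|$ converges and $\alpha_k\to0$,
$$\langle x(t)-x(s),z-u\rangle\le\int_s^t\langle w,u-x(r)\rangle\,dr+o(1)\qquad(s\to\infty), \tag{10}$$
uniformly in $t\ge s$. The same holds for $x^h$, and (2) follows in the limit.

Since $Cx_k\to0$, all weak cluster points of $\{x_k\}$ lie in $X$. Hence $\limsup_k\langle e,x_k\rangle\le\sigma_X(e)$ for every $e\in\mathcal H$, and so limit curves lie in $X$.

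(ii) Define $\tilde x^h$ from $\{\tilde x_k\}$ in the same way. Jensen's inequality gives $D(\tilde x^h(t))\to0$. Moreover $\tilde x^h(t)-x^h(t)\to0$, and $D$ is weakly lower semicontinuous.

(iii) By Lemma 2.1(i), every weak cluster point of every $x^h$ is a zero of $M$. If $z,z'$ are two such points, then $\langle x(t),z-z'\rangle$ converges, and its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$. Hence there is a single zero $z$ with $x^h(t)\rightharpoonup z$ for all $h>0$.

For $u\in\operatorname{dom}M$ put $\ell(t)=\langle x(t)-z,z-u\rangle$. By (10), $\ell(t)\le\ell(s)+K(t-s)+o(1)$ for some $K$. Comparing $\ell(t)$ with its means over $[t-h,t]$ and $[t,t+h]$ gives $\limsup_t|\ell(t)|\le Kh$. Thus $\ell(t)\to0$.

Let $\bar x$ be a weak cluster point of $\{x_k\}$. Then $\langle\bar x-z,u-z\rangle=0$ for all $u\in\operatorname{dom}M$. Also $\bar x\in X\cap\bigcap_i\overline{\operatorname{dom}A_i}$, so the segment $[u_0,\bar x)$ lies in $\operatorname{dom}M$ for $u_0$ as in (H1). Letting $u\to\bar x$ gives $\bar x=z$. ∎

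We say that $A$ *forces convergence* in a class of runs if every run in that class having $A$ among $A_1,\dots,A_m$ converges weakly. The interior condition below is required by (H1).

**Theorem 3.1.** *Let $A:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone with $\operatorname{int}\operatorname{dom}A\ne\emptyset$.*

*(i) $A$ forces convergence in the class of uniform runs if and only if it has no flat triangle.*

*(ii) Suppose that $\dim\mathcal H<\infty$, or that $A$ is the subdifferential of a proper lower semicontinuous convex function, or that $A$ is bounded and linear. Then $A$ forces convergence in the class of all runs if and only if it has no flat triangle.*

*In both cases the limit solves Problem 1.1.*

*Proof. Sufficiency.* Let $A=A_i$ have no flat triangle. Then $M$ has none. Indeed, each inner product in (1) for $M$ is a sum of nonnegative terms, one for each summand, and all of them would vanish.

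(i) Let $\varepsilon>0$. By Lemmas 3.2(ii) and 2.2, all weak cluster points of $\{x_k\}$ lie within $\varepsilon$ of one zero of $M$. Hence there is only one cluster point, and it belongs to the closed set $\operatorname{zer}M$.

(ii) By Lemmas 2.1(iii) and 3.3, it suffices to place the limit curves in a finite-dimensional affine subspace. This is automatic if $\dim\mathcal H<\infty$. Otherwise fix $z\in\operatorname{zer}M$ and $v_i\in Az$ as in (6), and put
$$D(x)=f(x)-f(z)-\langle v_i,x-z\rangle\ \text{ if }A=\partial f,\qquad D(x)=\langle A(x-z),x-z\rangle\ \text{ if $A$ is linear}.$$
In both cases $0\le D(\psi_{i,k})\le d_{i,k}$. By (6) and Lemma 3.3(ii), the limit curves lie in $\{D=0\}$. This set is $A^{-1}v_i$ in the first case and $z+\ker(A+A^*)$ in the second. Three noncollinear points of it would give a flat triangle, so it is contained in a line.

*Necessity.* Let $(a_j,v_j)$ be a flat triangle. Let $(\bar a,\bar v)=\sum_j\theta_j(a_j,v_j)$ be a convex combination, and let $(u,w)\in\operatorname{Gr}A$. By (1),
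$$\langle\bar a-u,\bar v-w\rangle=\sum_j\theta_j\langle a_j-u,v_j-w\rangle\ge0 .$$
Hence $(\bar a,\bar v)\in\operatorname{Gr}A$ by maximality.

Let $(a,v)$ be the centroid, $E$ the plane spanned by the differences $a_j-a_l$, and $P$ the orthogonal projection onto $E$. Define the linear map $L_0:E\to\mathcal H$ by $L_0(a_j-a_l)=v_j-v_l$. Then $v+L_0e\in A(a+e)$ for all small $e\in E$. The quadratic form $\langle L_0e,e\rangle$ vanishes in three distinct directions of $E$, so it vanishes on $E$. Consequently
$$\Lambda=L_0P-(L_0P)^*-PL_0P$$
is a bounded skew-adjoint extension of $L_0$.

Let $Q$ be $P$ followed by a quarter turn of $E$. Take
$$m=2,\qquad A_1=A,\qquad A_2x=(Q-\Lambda)(x-a)-v,\qquad B=C=0 .$$
Then $Qe\in M(a+e)$ for small $e\in E$. Thus $a\in\operatorname{zer}M$, and for a small $e\neq0$ in $E$ the circle $\gamma(t)=a+\exp(-tQ)e$ is an orbit.

Choose $\alpha_k=c/k$, $\beta_k=1/\alpha_k$ and $x_1=\gamma(0)$. Since $\mu$ and $\eta$ are arbitrary here, this is a uniform run with $k_0=1$ and $\bar e_k=0$. For small $c>0$, Lemma 3.2(i) gives $\|x_k-\gamma(t_k)\|\le\|e\|/2$ for all $k$. As $t_k\to\infty$ and $\alpha_k\to0$, the sequence $\{Px_k\}$ does not converge. This proves necessity in both (i) and (ii). ∎

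**Remark 3.2.** For uniform runs, the sufficiency proof uses only that $M$ has no flat triangle. Lemma 3.2 also shows that a uniform run converges strongly whenever all orbits of $M$ do. For such runs, strong monotonicity of one summand in [11] can therefore be replaced by strong monotonicity of $M$.

## 4 Convex Summands and Hierarchical Minimization

If $(a_j,v_j)$ is a flat triangle of $\partial f$, all subgradient inequalities between its vertices are equalities, so $v_0\in\partial f(a_j)$ for each $j$. Theorem 3.1(ii) therefore takes the following form.

**Corollary 4.1.** *Let $f$ be proper, lower semicontinuous and convex, with $\operatorname{int}\operatorname{dom}f\neq\emptyset$. Then $\partial f$ forces convergence in the class of all runs if and only if $\operatorname{argmin}(f-\langle v,\cdot\rangle)$ is contained in a line for every $v\in\mathcal H$.*

Thus one strictly convex term is enough, even if all the other summands are skew. In dimension at least two, the $\ell_1$ norm and the distance to a ball are not enough. A Heron term whose target is a point gives more.

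**Corollary 4.2.** *If $A_i=\partial\|\cdot-a\|$ for some $i$ and some $a\in\mathcal H$, then every run converges strongly.*

*Proof.* The sets in Corollary 4.1 are empty, points or rays, so $x_k\rightharpoonup z\in\operatorname{zer}M$. By (6) at $z$, the function $D$ in the proof of Theorem 3.1 satisfies $D(\psi_{i,k})\to0$ along a subsequence. Along it $\|\psi_{i,k}-a\|\to\|z-a\|$, and hence $x_k\to z$. Since $\|x_k-z\|$ converges, the whole sequence converges strongly. ∎

If all the summands come from convex functions, no condition on triangles is needed. The next statement removes the averaging from the corresponding corollary of [11]. It needs no restriction on the increments of $\beta_k$, such as the one used for $m=1$ in [12].

**Corollary 4.3.** *If $A_i=\partial f_i$ for all $i$ and $B=\nabla f_0$, then every run converges weakly to a minimizer of $\sum_{i=0}^mf_i$ over $X$.*

*Proof.* Fix a zero $z$ and write $0=\sum_{i=0}^mv_i+p$, with $v_i\in\partial f_i(z)$ and $p\in N_X(z)$. By (6) and Lemma 3.3, a limit curve $y$ lies in $X$, and the functions $f_i-f_i(z)-\langle v_i,\cdot-z\rangle$ and $|\langle p,\cdot-z\rangle|$ vanish on it. Hence $v_i\in\partial f_i(y(t))$ and $p\in N_X(y(t))$, so $y(t)\in\operatorname{zer}M$ for all $t$. Lemma 2.1(i), applied to the zero $y(t)$, gives $y(s)=y(t)$ for $s\le t$. Now use Lemma 3.3(iii). ∎

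## 5 A Counterexample

We show that (U) cannot be replaced by (H2) in Theorem 3.1(i). The operator is first defined along a curve and then extended by the following lemma. Its last step uses the idea, taken from [3], that averaging resolvents preserves strict monotonicity and fullness of the domain.

**Lemma 5.1.** *Let $\mathcal H$ be separable, and let $G\subset\mathcal H\times\mathcal H$ be nonempty and bounded. Suppose that*

*(a) $\langle x-x',v-v'\rangle>0$ for distinct $(x,v),(x',v')\in G$;*

*(b) if $(x_l,v_l)\in G$, $(x_l,v_l)\rightharpoonup(x,v)$ and $\langle x_l,v_l\rangle\to\langle x,v\rangle$, then $(x,v)\in G$.*

*Then $G$ is contained in the graph of a strictly monotone, maximally monotone operator $A:\mathcal H\to\mathcal H$.*

*Proof.* For $(x,v)\in G$ put $a=x+v$ and $b=x-v$. By (a), $a\mapsto b$ is a map on a set $S\subset\mathcal H$ that strictly decreases distances. By an *extension* we mean a nonexpansive self-map of $\mathcal H$ that agrees with it on $S$. Recall Kirszbraun's theorem: a nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ extends nonexpansively to $\mathcal H$.

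*Step 1: for $z\notin S$ there is $w$ with*
$$\inf_{a\in S}\big(\|z-a\|^2-\|w-b\|^2\big)>0. \tag{11}$$
Let $\Omega$ be the weak closure of the set of triples $(a,b,\|a\|^2-\|b\|^2)$. It is compact and metrizable. For $\pi=(a,b,c)$ and $\pi'=(a',b',c')$ in $\Omega$ define
$$\Delta(\pi,\pi')=c+c'-2\langle a,a'\rangle+2\langle b,b'\rangle,\qquad \Phi(w,\pi)=\|z\|^2-\|w\|^2-2\langle z,a\rangle+2\langle w,b\rangle+c .$$
On the original triples, $\Delta=\|a-a'\|^2-\|b-b'\|^2$ and $\Phi$ is the expression in (11). By separate weak continuity, $\Delta\ge0$ on $\Omega\times\Omega$. The minimax theorem, applied on the compact convex set of probability measures $\nu$ on $\Omega$, gives
$$\sup_w\min_\pi\Phi(w,\pi)=\min_\nu\sup_w\int\Phi\,d\nu=\min_\nu\Big(\Big\|z-\int a\,d\nu\Big\|^2+\frac12\iint\Delta\,d\nu\,d\nu\Big).$$
Suppose that the last expression vanishes for some $\nu$. By separability, $\nu$ is a Borel measure for the norm topology and is carried by its norm support. Since $\Delta$ is norm continuous, it vanishes on all pairs of points of that support. By (b), $\Delta(\pi,\pi)=0$ forces $\pi$ to be an original triple. By (a), the support is then a single point. Thus $z\in S$, a contradiction.

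*Step 2: for $z\ne z'$ some extension $R$ satisfies $\|Rz-Rz'\|<\|z-z'\|$.* This is clear if $z,z'\in S$, so assume $z\notin S$. Take $w$ as in (11) and an extension with value $w$ at $z$. Let $w'$ be its value at $z'$. For small $\varepsilon>0$, the point $(1-\varepsilon)w+\varepsilon w'$ still satisfies (11). Assign this value to $z$, assign $w'$ to $z'$, and extend from $S\cup\{z,z'\}$.

*Step 3: averaging.* For a fixed $R$, the inequality in Step 2 is an open condition on $(z,z')$. By separability, countably many extensions $R_1,R_2,\dots$ cover all pairs $z\neq z'$.

Let $\tilde A$ be a maximally monotone operator whose graph contains $G$. Let $Z$ be a closed ball about $0$, of radius $r$, whose interior contains the range of $G$. Then $A_0=(\tilde A^{-1}+N_Z)^{-1}$ is maximally monotone, its graph contains $G$, and its range lies in $Z$. Put $R_0=2J_{A_0}-I$ and
$$R=\sum_{n\ge0}2^{-n-1}R_n,\qquad J=\tfrac12(I+R).$$
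Then $J=J_A$ for a maximally monotone $A$ whose graph contains $G$. Since $R$ strictly decreases all distances, $\operatorname{Gr}A$ satisfies (a). Hence $A$ is strictly monotone and at most single-valued. Finally,
$$\langle Jz-J0,z\rangle\ge\tfrac12\langle J_{A_0}z-J_{A_0}0,z\rangle\ge\tfrac12\|z\|^2-r\|z\| .$$
A continuous coercive monotone map is onto, so $\operatorname{dom}A=\operatorname{ran}J=\mathcal H$. ∎

The parameters in the next theorem are those of the experiments in [11].

**Theorem 5.1.** *On a separable infinite-dimensional Hilbert space there exist a strictly monotone, maximally monotone $A:\mathcal H\to\mathcal H$ with $A0=0$, and a convex function $g$ with $1$-Lipschitz gradient whose minimizers form a closed subspace, with the following property. For*
$$m=1,\quad A_1=A,\quad B=0,\quad C=\nabla g,\quad\alpha_k=1/k,\quad\beta_k=0.9k,$$
*Assumption 3.1 holds, but for some $x_1$ the sequence $\{x_k\}$ does not converge weakly.*

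*Proof.* We build a curve that repeatedly sends a pulse through the same region of $L^2(\mathbb R)$. Each pulse later fades out slowly. The loss of monotonicity caused by the fading is offset by a small violation of the constraint.

*Step 1: the pulses.* For $j\ge1$ let $N_j=4^j$, $T_j=2^{N_j}$ and $\mathcal N_j=\{N_j+1,\dots,N_{j+1}-2\}$. Put $\mathcal N=\bigcup_j\mathcal N_j$, $I_n=[2^n,2^{n+1}]$ and $\varepsilon_n=2^{-n}/n$. The intervals $I_n-T_j$, $n\in\mathcal N_j$, tile $[T_j,\,T_{j+1}/2-T_j]$, and
$$\sum_{n\in\mathcal N_j}\varepsilon_n|I_n|=\sum_{n\in\mathcal N_j}\frac1n\ge\log3>1 .$$
So there is a nonincreasing Lipschitz function $\chi_j$ that equals $1$ on $(-\infty,T_j]$, equals $0$ on $[T_{j+1}/2-T_j,\infty)$, and satisfies $|\chi_j'|\le\varepsilon_n$ on $I_n-T_j$ for $n\in\mathcal N_j$. Note that $\chi_i\chi_j=\chi_i$ for $i<j$.

Let $b(r)=(1-e^{-r})_+$ and $b_j=b\chi_j$. The functions $b_j(\cdot-T_j)$ have disjoint supports, so $a=(1-\sum_jb_j(\cdot-T_j)^2)^{1/2}$ is well defined. Fix a smooth function $\omega$ that is positive on $(0,1)$, zero elsewhere, and has $\|\omega\|_{L^2}=1$. Write $\omega_t=\omega(\cdot-t)$ and define
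$$Y(t)=\Big(a\,\omega_t,\ \sum_jb_j\,\omega_{t-T_j}\Big)\in L^2(\mathbb R)\times L^2(\mathbb R).$$
At most one term of the sum is nonzero at any time, and $Y$ has bounded derivatives of all orders. Moreover
$$\langle Y(t),Y(s)\rangle=\langle\omega_t,\omega_s\rangle+\sum_{i\ne j}\int b^2\chi_{\min(i,j)}\,\omega_{t-T_i}\,\omega_{s-T_j}.$$
In particular $\|Y(t)\|=1$. Applying $\partial_t+\partial_s$ and integrating by parts gives
$$\begin{aligned}-\langle Y(t)-Y(s),\dot Y(t)-\dot Y(s)\rangle&=\sum_{i\ne j}\int(b^2\chi_{\min(i,j)})'\,\omega_{t-T_i}\,\omega_{s-T_j}\\&\ge-\sum_{i\ne j}\int|\chi_{\min(i,j)}'|\,\omega_{t-T_i}\,\omega_{s-T_j}.\end{aligned} \tag{12}$$

*Step 2: the constraint coordinates.* Let $\theta_n(t)=(1-\operatorname{dist}(t,[2^n-1,2^{n+1}]))_+$. Define $\delta(t),p(t)\in\ell^2(\mathcal N)$ by
$$\delta_n(t)=\varepsilon_n\theta_n(t),\qquad p_n(t)=\sum_{j>i}\theta_n(t-T_j+T_i)\qquad(n\in\mathcal N_i).$$
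A term of $p_n(t)$ is nonzero only if $t-T_j\in(T_i-2,T_{i+1}/2)$, and hence $t\in(T_j,2T_j)$. These conditions determine $j$ and $i$, and leave at most two values of $n$. So $p$ is bounded and Lipschitz, with $0\le p_n\le1$. Furthermore
$$\delta_n(t)=0\ \text{ for }t\ge2^{n+1}+1,\qquad p_n(t)=0\ \text{ for }t\le2^{n+2}. \tag{13}$$
Thus $\langle\delta(t),p(t)\rangle=0$. Also $\delta$ is Lipschitz and $\int\|\dot\delta\|\le2\sum_n\varepsilon_n<\infty$.

Let $i<j$ and $n\in\mathcal N_i$. The integral of $\omega_{t-T_i}\omega_{s-T_j}$ over $I_n-T_i$ is at most $1$, and it vanishes unless $\theta_n(t)=\theta_n(s-T_j+T_i)=1$. Hence the right side of (12) is at least
$$-\langle\delta(t),p(s)\rangle-\langle\delta(s),p(t)\rangle. \tag{14}$$

*Step 3: the operator.* Let $\mathcal H=L^2(\mathbb R)^2\times\ell^2(\mathcal N)\times\mathbb R$. For $t\ge0$ put
$$\xi(t)=(Y(t),\delta(t),e^{-t}),\qquad v(t)=(-\dot Y(t),-p(t),e^{-t}),$$
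and let $G$ consist of the pairs $(\xi(t),v(t))$ and $(0,0)$. By (12) and (14),
$$\langle\xi(t)-\xi(s),v(t)-v(s)\rangle\ge(e^{-t}-e^{-s})^2,\qquad\langle\xi(t),v(t)\rangle=e^{-2t}.$$
So $G$ satisfies (a) of Lemma 5.1.

By continuity, it suffices to check (b) when $(\xi(s_l),v(s_l))\rightharpoonup(x,v)$ with $s_l\to\infty$ and $\langle x,v\rangle=0$. After passing to a subsequence, there are two cases.

* If $\inf_j|s_l-T_j|\to\infty$, the supports of all the $L^2$ and $\ell^2$ components escape to infinity. Then $(x,v)=(0,0)$.
* If $s_l-T_{j_l}\to s\in\mathbb R$, then $x=((0,b\omega_s),0,0)$ and $\langle x,v\rangle=-\frac12\int(b^2)'\omega_s^2$. This vanishes only if $s\le-1$. In that case $b\omega_s=b\omega_s'=0$, and $p(s_l)=0$ for large $l$. Again $(x,v)=(0,0)$.

Lemma 5.1 now gives $A$ with $A\xi(t)=v(t)$ and $A0=0$.

*Step 4: the penalty.* Let $\kappa_n=\exp(-3\cdot2^n)$. For $x\in\mathcal H$ with $\ell^2(\mathcal N)$ component $(r_n)$, put
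$$g(x)=\sum_{n\in\mathcal N}g_n(r_n),\qquad g_n(r)=\tfrac14\big(\kappa_nr^2+(|r|-\varepsilon_n)_+^2\big).$$
Then $\nabla g$ is $1$-Lipschitz, hence $1$-cocoercive, and $\min g=0$. The set $X$ is the subspace on which all $r_n$ vanish. We identify $\operatorname{ran}N_X=X^\perp$ with $\ell^2(\mathcal N)$. Conditions (H1), (H3) and (H4) hold, and $0\in\operatorname{zer}M$.

The conjugates satisfy
$$g_n^*(r)\le\min\{r^2/\kappa_n,\ \varepsilon_n|r|+r^2\}. \tag{15}$$
Using the second bound for $k\le1/\kappa_n$ and the first for $k>1/\kappa_n$, we get
$$\sum_kg_n^*(r/k)\le\varepsilon_n(1+3\cdot2^n)|r|+4r^2\le4|r|/n+4r^2 .$$
By the Cauchy–Schwarz inequality, $\sum_kg^*(q/k)<\infty$ for every $q\in X^\perp$. For such $q$ we have $\sigma_X(q)=0$, and $\varphi_{\nabla g}(u,q)\le g^*(q)$ for $u\in X$. Hence (H2) holds.

*Step 5: the iterates follow the curve.* Write $\xi_k=\xi(t_k)$ and $p^k=p(t_k)$. We have $\dot\xi=-v-p+\dot\delta$, and $v,p$ are Lipschitz. Therefore
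$$\xi_{k+1}+\alpha_kA\xi_{k+1}=\xi_k-\alpha_kp^k+\zeta_k,\qquad\sum_k\|\zeta_k\|<\infty .$$
Since $J_{\alpha_kA}$ is nonexpansive,
$$\|x_{k+1}-\xi_{k+1}\|\le\|x_k-\xi_k-0.9\nabla g(x_k)+\alpha_kp^k\|+\|\zeta_k\|. \tag{16}$$
The bound $\|\nabla g\|^2\le2g$ gives
$$\|0.9\nabla g(x_k)-\alpha_kp^k\|^2\le1.7g(x_k)+22\alpha_k^2\|p^k\|^2 .$$
By convexity and $\langle p^k,\xi_k\rangle=0$, the square of the first norm on the right of (16) is at most
$$\|x_k-\xi_k\|^2+1.8g(\xi_k)-0.1g(x_k)+2\alpha_k\langle p^k,x_k\rangle+22\alpha_k^2\|p^k\|^2\le\|x_k-\xi_k\|^2+E_k,$$
where $E_k=1.8g(\xi_k)+0.1g^*(20p^k/k)+22\|p^k\|^2/k^2$.

Since $\log k\le t_k\le1+\log k$ and $|\delta_n|\le\varepsilon_n$, relations (13) and (15) give
$$\sum_kg(\xi_k)\le\sum_n\kappa_ne^{2^{n+1}+1}=\sum_ne^{1-2^n},$$
$$\sum_kg^*(20p^k/k)\le800\sum_n\kappa_n^{-1}e^{1-2^{n+2}}=800\sum_ne^{1-2^n}.$$
Thus $\sum_kE_k<\infty$. If $x_N=\xi_N$, induction in (16) yields
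$$\sup_{k\ge N}\|x_k-\xi_k\|\le\Big(\sum_{k\ge N}E_k\Big)^{1/2}+\sum_{k\ge N}\|\zeta_k\|. \tag{17}$$

Each iteration map is onto. Indeed, $J_{\alpha_kA}$ is onto because $\operatorname{dom}A=\mathcal H$, and $I-0.9\nabla g$ is onto by the contraction principle. So for every $N$ some starting point gives $x_N=\xi_N$.

Finally, $\xi(T_j-1)\rightharpoonup0$, whereas $\xi(T_j)\rightharpoonup x^*:=((0,b\omega),0,0)\ne0$. Since $\xi$ is Lipschitz and $\alpha_k\to0$, both points are weak cluster points of $\{\xi_k\}$. Choose $N$ so that the bound in (17) is less than $\|x^*\|/2$. Then $\{x_k\}$ has two distinct weak cluster points. ∎

**Remark 5.1.** (i) By Lemma 2.2, every orbit of $A+N_X$ converges weakly. So under (H2) alone, even the scheme of [5], which is the case $m=1$, need not inherit weak convergence from the constrained flow.

(ii) We have $\xi(T_j)\rightharpoonup x^*\notin\operatorname{zer}A$, while $A\xi(T_j)$ is bounded and $\langle A\xi(T_j),\xi(T_j)\rangle\to0$. Thus $A$ is not demipositive in the sense of [7]. It nevertheless forces convergence of all uniform runs.

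## 6 Conclusions

A single summand makes averaging unnecessary in all uniform runs of GFBP exactly when its graph contains no flat triangle. Under the original hypotheses of [11], the same criterion is exact in finite dimension, and for subdifferentials and bounded linear operators in every Hilbert space. For general operators in infinite dimension under (H2) alone, it remains necessary but is not sufficient, and we do not have a characterization in that case. We also do not know whether the operator in Theorem 5.1 can be chosen Lipschitz continuous.

## References

1. Attouch, H., Cabot, A., Czarnecki, M.-O.: Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. Trans. Amer. Math. Soc. 370 (2018). arXiv:1601.00767
2. Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. SIAM J. Optim. 21 (2011)
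3. Bartz, S., Bauschke, H.H., Moffat, S.M., Wang, X.: The resolvent average of monotone operators: dominant and recessive properties. SIAM J. Optim. 26 (2016). arXiv:1505.02718
4. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
5. Boţ, R.I., Csetnek, E.R.: Forward-backward and Tseng's type penalty schemes for monotone inclusion problems. Set-Valued Var. Anal. 22 (2014). arXiv:1306.0352
6. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
7. Bruck, R.E.: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. 18 (1975)
8. Bruck, R.E.: On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set. Israel J. Math. 29 (1978)
9. Dafermos, C.M., Slemrod, M.: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. 13 (1973)
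10. Foguel, S.R.: Powers of a contraction in Hilbert space. Pacific J. Math. 13 (1963)
11. Nimana, N., Petrot, N.: Generalized forward-backward splitting with penalization for monotone inclusion problems. J. Global Optim. 73 (2019)
12. Noun, N., Peypouquet, J.: Forward-backward penalty scheme for constrained convex minimization without inf-compactness. J. Optim. Theory Appl. 158 (2013)
13. Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. 72 (1979)
14. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. 17 (2010). arXiv:0905.1270
15. Qu, S., Staudigl, M., Peypouquet, J.: Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495 (2026)
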